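\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{secprop}[secthm]{Proposition}
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{secasm}[secthm]{Assumption}
\newtheorem{secrem}[secthm]{Remark}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cX}{{\mathcal X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\def\red{\hfill $\lhd$}

\title{\LARGE \bf
On Differential Hankel Singular Values and the Optimal Error of Nonlinear Model Reduction under Gaussian Inputs}
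\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks[4]
\maketitle

\begin{abstract}
The differential controllability and observability functions of a nonlinear system define Hankel singular values $\sigma_i$ that vary with the trajectory. This paper determines what they guarantee for model reduction. We consider discrete-time or sampled systems with Gaussian white inputs and a stationary regime of finite incremental output energy. The observability function is averaged over future inputs, and errors are measured in root mean square. First, we construct a model with $r$ binary state variables whose error is at most a universal constant times the fourth-moment norm of $r^{-1/2}\sum_{i\le r}\sigma_i+(\sum_{i>r}\sigma_i^2)^{1/2}$. Constant Gramians, balanced coordinates, symmetry and a convergence rate are not needed. For exponentially weighted output energy, a mean-square contracting model of order $r$ obeys the same bound, up to a factor depending only on the weight. Second, for any prescribed bounds on the $\sigma_i$, we show that the first estimate is optimal in the worst case over systems, up to a universal constant. In particular, the leading singular values cannot be dropped from it.
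\end{abstract}

\section{Introduction}
The Hankel singular values of a linear system tell in advance how accurately the system can be reduced~\cite{Glover}. A basic aim of nonlinear balancing~\cite{Scherpen,BWS,KS17} is to find quantities that do the same for nonlinear systems.

Differential balancing~\cite{KS17,KS21} offers natural candidates, namely the Hankel singular values of the variational system. They can be computed along each trajectory, but they describe only infinitesimally close trajectories. A reduced model has to identify states at a finite distance, and the cost of doing so is an incremental energy. Kawano, Besselink and Scherpen~\cite{KBS} connected the two notions by integrating the differential energy functions along paths. This bounds the distance between two states. It leaves open how many state variables are needed, because the dominant directions may change from point to point and need not be integrable. The present paper answers this question for Gaussian inputs.

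\subsubsection*{Literature Review}
The twice-the-tail bound on the $L_2$-gain of the error is available for systems with constant generalized Gramians and an odd drift~\cite{BWS}, \cite[Theorem 2.13]{Kawano}. Constant Gramians are also the basis of~\cite{Redmann} for stochastic systems. Other methods average the derivative information first and then select a fixed subspace~\cite{Otto,Zahm,Zou}. Their guarantees involve the spectrum of an averaged matrix, which can be flat although every matrix in the average has rank one. Nonlinear features of static maps are treated in~\cite{Bigoni}, under a Poincar\'e inequality on their level sets.

Two results from outside control theory are important here. Cohen et al.~\cite{Cohen} turn finite coverings into Lipschitz encoders and decoders by the Johnson--Lindenstrauss lemma and Kirszbraun's theorem. The recent preprint~\cite{Synth} shows that Brenier rearrangement does not increase the Gaussian variation defined by the nuclear norm.

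\subsubsection*{Contribution}
We first prove a global passage from differential to incremental energy functions. The differential Hankel singular values bound the error of representing the stationary state by finitely many points, in the metric of the incremental observability function. The same bound holds for every conditional mean in the associated Hilbert space. This allows a model to compress its own prediction at each step, with errors that add in energy and are not amplified by slow dynamics.

For discrete-time systems with Gaussian white inputs that satisfy Assumption~\ref{asm}, the results are the following:
\begin{itemize}
\item The root-mean-square error of the best model with $r$ bits of state is bounded by the trajectory-dependent singular values alone, with a universal constant;
\item With an exponential weight $\rho<1$ in the observability function, a mean-square contracting model on $\bR^r$ satisfies this bound up to the factor $(1-\rho)^{-2}$;
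\item For every profile of singular values, a matching lower bound holds in the worst case over systems. It covers all $r$-bit models and all models on $\bR^r$ of bounded condition.
\end{itemize}
To our knowledge, no dimension-free bound on the reduction error in terms of these singular values was known. The results concern state dimension and memory. The models are not obtained by truncation, and their description may be exponentially long in $r$.

\subsubsection*{Organization}
Section~\ref{sec:pre} introduces the energy functions. Section~\ref{sec:inc} passes from differential to incremental quantities, and Section~\ref{sec:red} derives the error bounds. An example and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}. The proofs are collected in the Appendix.

\subsubsection*{Notation}
Euclidean and Hilbert norms are written $|\cdot|$, and $|x|_Q^2:=x^\top Qx$. The $\ell_1$-norm is $|\cdot|_1$, the sum of the singular values of a matrix is $|\cdot|_*$, and the Jacobian of $F$ is $\partial F$. For a random vector, $\|Z\|_q:=(\bE|Z|^q)^{1/q}$. The letters $g,G$ denote standard Gaussian vectors, with law $\gamma$. Positive universal constants are denoted by $c,C$ and may change from line to line.

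\section{Preliminaries}\label{sec:pre}
We study the system
\begin{align}\label{eq:sys}
x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k,u_k),
\end{align}
with a fixed initial state $x_0\in\bR^n$. The inputs $u_k\in\bR^m$ are independent standard Gaussian vectors, $y_k$ lies in a separable Hilbert space, and $f,h$ are of class $C^1$. Along a trajectory, the variational dynamics are
\begin{align*}
\delta x_{k+1}=A_k\delta x_k+B_k\delta u_k,
\end{align*}
where $A_k$ and $B_k$ are the partial derivatives of $f$ at $(x_k,u_k)$. For $\delta u=0$, the variational output is $\delta y_k=(\partial h/\partial x)(x_k,u_k)\delta x_k$.

The \emph{differential controllability Gramian} is given by
\begin{align*}
P_0=0,\qquad P_{k+1}=A_kP_kA_k^\top+B_kB_k^\top .
\end{align*}
It depends on the whole past input. When it is invertible, $\frac12|\delta x|^2_{P_k^{-1}}$ is the least energy of $\delta u$ that steers the variational state from zero to $\delta x$.

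Fix $\rho\in(0,1]$, where $\rho=1$ is the unweighted case. The \emph{differential} and \emph{incremental observability functions} are $\frac12|\delta x|_{Q(x)}^2$ and $\frac12d(x,x')^2$, where
\begin{align*}
|\delta x|_{Q(x)}^2&:=\sum_{k\ge0}\rho^{-2k}\,\bE|\delta y_k|^2,\\
d(x,x')^2&:=\sum_{k\ge0}\rho^{-2k}\,\bE|y_k(x)-y_k(x')|^2 .
\end{align*}
Here $\delta y_k$ is generated from $(x,\delta x)$ with $\delta u=0$, and $y_k(x)$ is the output from the initial state $x$. Both outputs in $d$ use the same input. These are the functions of~\cite{KBS}, with the zero future input replaced by the random one. Splitting off the term $k=0$ gives
\begin{align}\label{eq:lyap}
d(x,x')^2={}&\bE|h(x,u)-h(x',u)|^2\nonumber\\
&+\rho^{-2}\,\bE\,d(f(x,u),f(x',u))^2 .
\end{align}

\begin{secasm}\label{asm}
For the given $\rho$ and $x_0$,
\begin{enumerate}
\item $Q$ is finite and locally bounded;
\item the state has an invariant probability measure $\pi$ with $\int d(x,x_0)^2\,\pi(dx)<\infty$. \red
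\end{enumerate}
\end{secasm}

For instance, this holds if $f$ is Lipschitz in $x$ with a constant less than $\rho$, $\partial h/\partial x$ is bounded, and $\bE|f(x_0,u)|^2<\infty$.

The \emph{differential Hankel singular values} $\sigma_1(k)\ge\dots\ge\sigma_n(k)$ are the square roots of the eigenvalues of $P_kQ(x_k)$. They are random and do not depend on the coordinates. For $t>0$, we measure them by
\begin{align*}
\kappa_t(\sigma)&:=\inf_{\sigma=a+b}\bigl(t^{-1/2}|a|_1+|b|\bigr),\\
S_t&:=\liminf_{k\to\infty}\|\kappa_t(\sigma(k))\|_4 .
\end{align*}
The norm $\kappa_t$ is the classical interpolation functional between $\ell_1$ and $\ell_2$. For an integer $r\ge1$,
\begin{align}\label{eq:kappa}
\kappa_r(\sigma)\le\frac1{\sqrt r}\sum_{i\le r}\sigma_i+\Bigl(\sum_{i>r}\sigma_i^2\Bigr)^{1/2}\le2\kappa_r(\sigma).
\end{align}
Indeed, each of the two middle terms is at most $r^{-1/2}|a|_1+|b|$ whenever $\sigma=a+b$. Also, $\kappa_t$ is nondecreasing in each $\sigma_i$, and
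\begin{align}\label{eq:scale}
\kappa_t\le\kappa_{t'}\le\sqrt{t/t'}\,\kappa_t\quad(t'\le t),\qquad\kappa_1(\sigma)=|\sigma| .
\end{align}

\begin{secrem}
A forward complete system $\dot x=f(x)+g(x)u$, $y=h(x)$ as in~\cite{KBS} takes the form~\eqref{eq:sys} when $u(t)=u_k/\sqrt\tau$ on $[k\tau,(k+1)\tau)$ and $y_k:=y(k\tau+\cdot)\in L_2[0,\tau]$. Restricting $\delta u$ to held signals can only increase the required energy. Hence $P_k$ is bounded above by the continuous-time Gramian along the same trajectory, and the upper bounds below remain valid with the latter.
\red
\end{secrem}

\section{From Differential to Incremental Energy Functions}\label{sec:inc}
This section shows that the singular values control the size of the stationary distribution in the metric $d$.

\subsection{Observability Embedding}
Regard
\begin{align*}
\cO(x):=\bigl(\rho^{-k}(y_k(x)-y_k(x_0))\bigr)_{k\ge0}
\end{align*}
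as a square-summable sequence of square-integrable functions of the future input. Such sequences form a separable Hilbert space $\cH$, and $|\cO(x)-\cO(x')|=d(x,x')$. As in~\cite[Theorem III.3]{KBS}, differentiating the output along a $C^1$ curve $\zeta$ and using Minkowski's inequality gives
\begin{align}\label{eq:path}
d(\zeta(0),\zeta(1))\le\int_0^1|\zeta'(s)|_{Q(\zeta(s))}\,ds .
\end{align}
For $x\sim\pi$, we call $D:=\|\cO(x)-\bE\cO(x)\|_2$ the \emph{dispersion} of the system.

Let $(x'_k,y'_k)$ be the stationary trajectory with the same inputs as~\eqref{eq:sys} and an independent initial state $x_0'\sim\pi$. By Assumption~\ref{asm}, the series $\sum_k\rho^{-2k}\bE|y_k-y'_k|^2$ converges. Its tails bound $\bE\,d(x_k,x'_k)^2$, so
\begin{align}\label{eq:merge}
\|y_k-y_k'\|_2\to0,\qquad\|\cO(x_k)-\cO(x'_k)\|_2\to0 .
\end{align}

\subsection{Finite Representations of Conditional Means}
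For a square-integrable $Z$ in $\bR^q$, let $W(Z):=\sup\bE[Z^\top g]$, where the supremum is over all couplings with a standard Gaussian $g$ in $\bR^q$. This is Fernique's functional; see~\cite{vH}. We use the following inequality.

\begin{secprop}\label{prop:iso}
If $F:\bR^p\to\bR^q$ belongs to the Gaussian Sobolev space $W^{1,2}(\gamma)$, then
\begin{align*}
W(F(G))\le\bE|\partial F(G)|_* .
\end{align*}
\end{secprop}

This is a form of the rearrangement inequality in~\cite[Proposition 4.5]{Synth} and is not claimed as new. Appendix~\ref{app:iso} gives a proof for completeness. Our first result builds on it.

\begin{secthm}\label{thm:quant}
Suppose that Assumption~\ref{asm} holds. Let $x\sim\pi$, and let $V$ be any Euclidean random vector jointly distributed with $x$. Then, for each integer $N\ge1$, there is a set $\cC\subset\cH$ of at most $N$ points such that
\begin{align*}
\bigl\|\dist\bigl(\bE[\cO(x)\mid V],\,\cC\bigr)\bigr\|_2\le C\,S_{1+\log_2N}.
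\end{align*}
Moreover, $D\le\sqrt t\,S_t$ for all $t\ge1$.
\end{secthm}

\begin{proof}
See Appendix~\ref{app:quant}.
\end{proof}

The case $V=x$ concerns the state itself. A general $V$ is needed because a reduced model knows the state only through its own memory.

\section{Optimal Error of Model Reduction}\label{sec:red}
A \emph{model} is a time-invariant system
\begin{align}\label{eq:model}
\xi_{k+1}=\hat f(\xi_k,u_k),\qquad\hat y_k=\hat h(\xi_k,u_k),
\end{align}
with measurable $\hat f,\hat h$ and a fixed initial state. Its error is
\begin{align*}
e:=\limsup_{T\to\infty}\Bigl(\frac1T\sum_{k<T}\bE|y_k-\hat y_k|^2\Bigr)^{1/2}.
\end{align*}
One real number can store arbitrarily many bits, so the order of a nonlinear model is meaningful only under some restriction. We use two.

An \emph{$r$-bit model} has the state space $\{0,1\}^r$. A model on $\bR^r$ has \emph{condition at most $L$} if
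\begin{align*}
\bE|\hat h(\xi,u)-\hat h(\xi',u)|^2\le|\xi-\xi'|^2
\end{align*}
for all $\xi,\xi'$, and $\limsup_k\|\xi_k\|_2\le LD$.

\subsection{Upper Bounds}
The main upper bound uses the unweighted energy functions and involves no other property of the system.

\begin{secthm}\label{thm:bits}
Suppose that Assumption~\ref{asm} holds with $\rho=1$. Then, for each integer $r\ge1$, there is an $r$-bit model with
\begin{align*}
e\le C\,S_r .
\end{align*}
\end{secthm}

\begin{proof}
See Appendix~\ref{app:bits}.
\end{proof}

With an exponential weight, the model can be made Lipschitz and contracting in mean square.

\begin{secthm}\label{thm:lip}
Suppose that Assumption~\ref{asm} holds with $\rho<1$, and put $\hat\rho:=(1+\rho)/2$. Then, for each integer $r\ge1$, there is a model on $\bR^r$ such that
\begin{enumerate}
\item for all $\xi,\xi'\in\bR^r$,
\begin{align*}
&\bE|\hat h(\xi,u)-\hat h(\xi',u)|^2\\
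&\quad+\hat\rho^{-2}\,\bE|\hat f(\xi,u)-\hat f(\xi',u)|^2\le|\xi-\xi'|^2;
\end{align*}
\item its condition is at most $C/(1-\rho)$;
\item $\limsup_k\|y_k-\hat y_k\|_2\le C(1-\rho)^{-2}S_r$.
\end{enumerate}
\end{secthm}

\begin{proof}
See Appendix~\ref{app:lip}.
\end{proof}

\subsection{Lower Bounds}
Let $s=(s_1,s_2,\dots)$ be a nonzero, nonincreasing sequence with finitely many nonzero entries. Denote by $\cS_\rho(s)$ the class of systems~\eqref{eq:sys}, of arbitrary dimensions, that satisfy Assumption~\ref{asm} and have $\sigma_i(k)\le s_i$ for all $i$, $k$ and all inputs.

\begin{secthm}\label{thm:low}
For each such $s$, each integer $r\ge1$ and each $L\ge2$, there is a smooth system, belonging to $\cS_\rho(s)$ for all $\rho\in(0,1]$, for which
\begin{align*}
e\ge c\,\kappa_r(s)/\sqrt{\log L}
\end{align*}
holds for
\begin{enumerate}
\item every model with at most $L^r$ states;
\item every model on $\bR^r$ of condition at most $L$.
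\end{enumerate}
\end{secthm}

\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

Theorem~\ref{thm:bits}, Theorem~\ref{thm:low} with $L=2$, and~\eqref{eq:kappa} determine the optimal error.

\begin{seccor}\label{cor}
For all such $s$ and all $r\ge1$,
\begin{align*}
\sup_{\cS_1(s)}\ \inf_{r\text{-bit models}}e\ \asymp\ \frac1{\sqrt r}\sum_{i\le r}s_i+\Bigl(\sum_{i>r}s_i^2\Bigr)^{1/2},
\end{align*}
where $\asymp$ denotes equality up to universal factors.
\red
\end{seccor}

By Theorems~\ref{thm:lip} and~\ref{thm:low}, the same formula holds on $\cS_\rho(s)$, $\rho<1$, for models on $\bR^r$ of condition at most $C/(1-\rho)$. The factors then depend on $\rho$ only.

\begin{secrem}
For the linear system $x_{k+1}=\mathrm{diag}(s)u_k$, $y_k=x_k$, the second term in Corollary~\ref{cor} is the error of the best linear model of order $r$. The first term is the additional cost of nonlinearity. Take $s_i=i^{-\alpha}$, cut off at an index of at least $2r$. For $1/2<\alpha<1$, both terms have the order $r^{1/2-\alpha}$, so the linear rate persists. For $\alpha>1$, the optimal rate is $r^{-1/2}$, however fast the singular values decay.
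\red
\end{secrem}

\section{Example}\label{sec:ex}
For $M\ge2$, Appendix~\ref{app:low} constructs a smooth map $\chi:\bR^M\to\bR^M$ that responds when exactly one input channel exceeds a threshold and reports that channel. Its Jacobian has rank at most one and norm at most $C\sqrt{\log M}$, and $\bE|\chi(G)|^2\ge c$. Consider
\begin{align*}
x_{k+1}=a\chi(u_k),\qquad y_k=x_k,
\end{align*}
with $a\asymp(\log M)^{-1/2}$ chosen so that $\sigma_1(k)\le1$. Here $Q=I$ and $\sigma_2(k)=\dots=\sigma_M(k)=0$. Theorem~\ref{thm:lip} with $\rho=1/2$ gives a contracting model of error $\varepsilon<1$ and order at most $C\varepsilon^{-2}$, for every $M$.

By symmetry, $\bE P_k$ and the covariance of $y_k$ are multiples of $I_M$. Averaging therefore hides the low rank completely. Any projection onto an $r$-dimensional subspace confines $\hat y_k$ to such a subspace, so that
\begin{align*}
e^2\ge c\,(1-r/M)/\log M .
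\end{align*}
For small $\varepsilon$, let $\log M$ be a small multiple of $\varepsilon^{-2}$. Projection methods then need order $\exp(c\varepsilon^{-2})$ to reach the error $\varepsilon$.

\section{Conclusion}\label{sec:con}
For discrete-time systems with Gaussian white inputs and a stationary regime of finite incremental energy, bounds on the differential Hankel singular values determine the worst-case error of the best $r$-bit model up to universal constants. With an exponential weight, they do the same for mean-square contracting models of order $r$ and bounded condition, with constants depending on the weight. The leading singular values enter the error together with the tail. Efficient constructions, the best dependence on $\rho$ in Theorem~\ref{thm:lip}, and the limit of vanishing sampling time are not settled here.

\appendix
\subsection{Proofs for Section~\ref{sec:inc}}
The functional $W$ is subadditive, positively homogeneous, and invariant under translations and isometric embeddings. It satisfies $0\le W(Z)\le\sqrt q\,\|Z\|_2$. Kantorovich duality~\cite[Theorems 1.3 and 2.9]{Villani} states that
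\begin{align}\label{eq:dual}
W(Z)=\min_\phi\bigl(\bE\phi(g)+\bE\phi^*(Z)\bigr),
\end{align}
where $\phi$ is lower semicontinuous and convex, with conjugate $\phi^*$. If $Z$ takes finitely many values $v_i$ with probabilities $p_i>0$, this becomes
\begin{align}\label{eq:dualf}
W(Z)=\min_\lambda\Bigl(\bE\max_i(v_i^\top g+\lambda_i)-\sum_ip_i\lambda_i\Bigr).
\end{align}

\subsubsection{Proof of Proposition~\ref{prop:iso}}\label{app:iso}
Step~1 is an $L_2$-estimate in the manner of H\"ormander. Step~3 follows the semigroup approach to the scalar isoperimetric inequality~\cite{Ledoux}.

\emph{Step 1: a weighted estimate.}
Let $\phi$ be smooth, and let $K:=\nabla^2\phi$ be bounded and uniformly positive definite, with bounded derivatives. Put $\langle X,Y\rangle_K:=\int X^\top KY\,d\gamma$ and $\partial_j^*:=x_j-\partial_j$. For a skew-symmetric matrix field $\omega$, let $(\dv\omega)_i:=\sum_j\partial_j^*\omega_{ij}$. Let $\cX$ consist of the fields $\dv\omega_0$ with $\omega_0$ skew-symmetric, smooth and compactly supported. We claim that, for $X\in\cX$ and a constant symmetric matrix $H$,
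\begin{align}\label{eq:weighted}
\langle X,Hx\rangle_K^2\le\langle X,X\rangle_K\int\tr(HKH)\,d\gamma .
\end{align}

Let $\omega$ be smooth and compactly supported. Integrate by parts twice, using $\partial_j\partial_l^*=\partial_l^*\partial_j+1_{j=l}$. The third derivatives of $\phi$ drop out, since they are symmetric and are contracted with skew-symmetric tensors. This gives
\begin{align*}
\langle\dv\omega,\dv\omega\rangle_K&=\int\bigl(\tr(\omega^\top K\omega)+R\bigr)d\gamma,\\
R&:=\sum_{a,i,j,l}K_{ai}\,\partial_l\omega_{aj}\,\partial_j\omega_{il}.
\end{align*}
At a given point, choose orthonormal axes with $K=\mathrm{diag}(k_i)$. The terms of $R$ with $j=l$ are nonnegative. Each triple of distinct indices, say $1,2,3$, contributes $-2\Lambda(0)$, where
\begin{align*}
\Lambda(\theta):=\sum_{\rm cyclic}k_1(z_2-\theta)(z_3-\theta)
\end{align*}
and $(z_1,z_2,z_3):=(\partial_1\omega_{23},\partial_2\omega_{31},\partial_3\omega_{12})$. The quadratic $\Lambda$ is nonpositive at the median of the $z_i$. Its discriminant is thus nonnegative:
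\begin{align*}
4(k_1+k_2+k_3)\Lambda(0)\le\Lambda'(0)^2 .
\end{align*}
Put $\eta:=K\omega+\omega K$. The third derivatives of $\phi$ also cancel in
\begin{align*}
(\curl\eta)_{123}:=\partial_1\eta_{23}+\partial_2\eta_{31}+\partial_3\eta_{12},
\end{align*}
which therefore equals $\sum_{\rm cyclic}(k_2+k_3)z_1=-\Lambda'(0)$. Hence, with a constant $C_K$ depending on $K$,
\begin{align}\label{eq:apriori}
\int\tr(\omega^\top K\omega)\,d\gamma\le{}&\langle\dv\omega,\dv\omega\rangle_K\nonumber\\
&+C_K\int|\curl\eta|^2d\gamma .
\end{align}
By cutting off and mollifying (Friedrichs' lemma), \eqref{eq:apriori} extends to all $\omega$ for which $\omega$, $\dv\omega$ and $\curl\eta$ lie in $L_2(\gamma)$.

Now let $X=\dv\omega_0\in\cX$. Consider the fields $\sum_l\partial_l^*\Theta_{ijl}$ with $\Theta$ alternating, smooth and compactly supported. They are annihilated by $\dv$. Project $\omega_0$ onto their orthogonal complement among skew-symmetric fields, for the norm on the left of~\eqref{eq:apriori}. The result $\omega$ satisfies $\dv\omega=X$, and its orthogonality means $\curl\eta=0$. Integration by parts gives
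\begin{align*}
\langle X,Hx\rangle_K=\int\tr(\omega^\top KH)\,d\gamma .
\end{align*}
The Cauchy--Schwarz inequality and~\eqref{eq:apriori} yield~\eqref{eq:weighted}.

\emph{Step 2: concavity.}
Let $Z$ take the vertices $v_0,\dots,v_q$ of a nondegenerate simplex in $\bR^q$ with positive probabilities. Its law is determined by $\mu:=\bE Z$. Put $\phi(x):=\max_iv_i^\top x$. Every $\lambda$ in~\eqref{eq:dualf} has the form $\lambda_i=v_i^\top b+\text{const}$, so for $\Sigma\succ0$,
\begin{align}\label{eq:Wb}
W(\Sigma^{1/2}Z)=\min_b\bigl(\bE\phi(\Sigma^{1/2}g+b)-b^\top\mu\bigr).
\end{align}
Let $b_0$ be optimal for $\Sigma=I$. Set $\phi_0:=\phi(\cdot+b_0)$, let $K:=\nabla^2\phi_0$ as a matrix measure, and put $\bar K:=\int K\,d\gamma\succ0$. Inequality~\eqref{eq:weighted} holds for this $K$: apply it to a mollification of $\phi_0$ plus $\epsilon|x|^2$ and pass to the limit.

Suppose that $Y$ has finite norm and is orthogonal to $\cX$ for $\langle\cdot,\cdot\rangle_K$. Then the vector measure $KY$ is curl-free, so it is the gradient of a function of locally bounded variation. That function is constant on each of the $q+1$ cells on which $\phi_0$ is affine. It thus equals $b^\top\nabla\phi_0+\text{const}$ for some $b$, and $KY=Kb$. Consequently, the projection of $Hx$ onto the closure of $\cX$ has the form $Hx+b$. For this $b$, \eqref{eq:weighted} gives
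\begin{align*}
\langle Hx+b,Hx+b\rangle_K-\int\tr(HKH)\,d\gamma\le0 .
\end{align*}
The left side is the second derivative at $\epsilon=0$ of the smooth function $\bE\phi_0((I+2\epsilon H)^{1/2}g+\epsilon b)$.

Thus, along any line through $\Sigma=I$, the function~\eqref{eq:Wb} is touched from above at $I$ by a smooth function with nonpositive second derivative there. Replacing $Z$ by $\Sigma_0^{1/2}Z$ gives the same at any $\Sigma_0\succ0$. Hence~\eqref{eq:Wb} is concave in $\Sigma$. Its gradient at $I$ is $\bar K/2$, and $W(Z)=\tr\bar K$ by homogeneity. Taking $\Sigma=B^\top B$, we obtain for every matrix $B$
\begin{align}\label{eq:tangent}
W(BZ)\le\tfrac12W(Z)+\tfrac12\tr(B\bar KB^\top).
\end{align}

\emph{Step 3: interpolation.}
Write $U(\mu):=W(Z)$. By~\eqref{eq:Wb}, $-U$ is the Legendre transform of $b\mapsto\bE\phi(g+b)$, so $\nabla^2U=-\bar K^{-1}$. Let $F$ be measurable, with values in a compact subset of the interior of the simplex. Put $\beta_t:=\sqrt{1-e^{-2t}}$ and $F_t(x):=\bE F(e^{-t}x+\beta_tG)$. Then $\partial F_t=e^{-t}\beta_t^{-1}J$, where
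\begin{align*}
J:=\bE[F(e^{-t}x+\beta_tG)G^\top].
\end{align*}
Round $F(e^{-t}x+\beta_tG)$ to a random vertex $Z$ without bias, so that $\mu=F_t(x)$. For $B:=J^\top\bar K^{-1}$,
\begin{align*}
\tr(B\bar KB^\top)=\tr(J^\top\bar K^{-1}J)=\bE[G^\top BZ]\le W(BZ).
\end{align*}
By~\eqref{eq:tangent}, $\tr(J^\top\bar K^{-1}J)\le U(F_t(x))$. The Ornstein--Uhlenbeck equation for $F_t$ now gives
\begin{align*}
\frac d{dt}\int U(F_t)\,d\gamma&=\int\tr(\partial F_t^\top\bar K^{-1}\partial F_t)\,d\gamma\\
&\le\frac{\dot\beta_t}{\beta_t}\int U(F_t)\,d\gamma .
\end{align*}
Integrating over $[t,\infty)$ yields $U(\bE F)\le\beta_t^{-1}\int U(F_t)\,d\gamma$. By continuity this extends to vertex-valued $F$, for which it reads
\begin{align}\label{eq:local}
W(F(G))\le\frac1{\beta_t}\int W\bigl(F(e^{-t}x+\beta_tG)\bigr)\gamma(dx).
\end{align}
Any finite set of values becomes affinely independent after a small perturbation in a larger space. So~\eqref{eq:local} holds for all finitely valued $F$, and then for all $F\in L_2(\gamma)$. The singular value decomposition shows that $W(AG)\le|A|_*$. For smooth compactly supported $F$, Taylor expansion in~\eqref{eq:local} as $t\to0$ proves the proposition. Such maps are dense in $W^{1,2}(\gamma)$.
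\QED

\subsubsection{Proof of Theorem~\ref{thm:quant}}\label{app:quant}
For a matrix $A$, let $\kappa_r(A)$ be $\kappa_r$ of its singular values.

\emph{Step 1: reduction to a static map.}
Let $\Pi$ be an orthogonal projection of finite rank in $\cH$, and put $F(u_0,\dots,u_{k-1}):=\Pi\cO(x_k)$. This map is square integrable by Assumption~\ref{asm}. Apply~\eqref{eq:path} along lines in the input space. It follows that $F$ is locally Lipschitz and that, almost everywhere,
\begin{align*}
\partial F^\top\partial F\preceq\partial x_k^\top Q(x_k)\,\partial x_k .
\end{align*}
Since $\partial x_k\partial x_k^\top=P_k$, the $i$-th singular value of $\partial F$ is at most $\sigma_i(k)$. The Gaussian Poincar\'e inequality gives $\bE|F-\bE F|^2\le\bE|\sigma(k)|^2$. Letting $\Pi$ increase to the identity and using~\eqref{eq:merge} and~\eqref{eq:scale}, we get $D\le\sqrt t\,S_t$.

This settles the cases $N<8$ and $S_1=0$ with one point, and the case $S_1=\infty$ is void. By~\eqref{eq:scale}, it remains to achieve the error $CS_r$ with $8^r$ points, for each integer $r\ge1$. Put $\varepsilon:=2S_r$. Choose $k$ and $\Pi$ such that
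\begin{align*}
\|\kappa_r(\partial F)\|_4\le\varepsilon,\qquad\|F-\cO(x'_k)\|_2\le\varepsilon .
\end{align*}
Realize $V$ on the same probability space, so that $(x'_k,V)$ has the prescribed law. Conditional expectation contracts $\|\cdot\|_2$, so it suffices to approximate $\bE[F\mid V]$. We identify the range of $\Pi$ with $\bR^q$.

\emph{Step 2: a width adapted to $r$.}
Let $\Gamma\in\bR^{r\times q}$ have independent entries $\pm r^{-1/2}$ with fair signs. Define
\begin{align*}
\Phi(Z):=r^{-1/2}\,\bE_\Gamma W(\Gamma Z),\qquad w(\cK):=\sup_Z\Phi(Z),
\end{align*}
where $W$ is evaluated for fixed $\Gamma$, and the supremum is over finitely valued $Z$ in $\cK$. The width $w$ is translation invariant, homogeneous and subadditive under sums of sets. We need three facts.

(a) \emph{For $\tilde F\in W^{1,2}(\gamma)$, one has $\Phi(\tilde F)\le\bE\kappa_r(\partial\tilde F)$.}
Since $\bE|\Gamma v|^2=|v|^2$, we have $\bE|\Gamma A|_*\le|A|_*$. Since $\Gamma A$ has rank at most $r$, we also have $\bE|\Gamma A|_*\le(r\tr A^\top A)^{1/2}$. Splitting the singular values of $A$ gives $\bE|\Gamma A|_*\le\sqrt r\,\kappa_r(A)$. Now apply Proposition~\ref{prop:iso} to $\Gamma\tilde F$.

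(b) \emph{For square-integrable $Z$ and $\theta>\Phi(Z)$, there is a closed convex set $\cK$ with $w(\cK)\le\theta$ and $\bP(Z\notin\cK)\le\Phi(Z)/\theta$.}
Let $\phi_\Gamma$ attain~\eqref{eq:dual} for $\Gamma Z$, normalized by $\bE\phi_\Gamma(g)=0$. Then $\phi^*_\Gamma\ge0$. The function $\lambda(v):=r^{-1/2}\bE_\Gamma\phi_\Gamma^*(\Gamma v)$ is nonnegative, convex and lower semicontinuous. It satisfies $\bE\lambda(Z)=\Phi(Z)$, and $\Phi(Z')\le\bE\lambda(Z')$ for every finitely valued $Z'$. Take $\cK:=\{\lambda\le\theta\}$ and use Markov's inequality.

(c) \emph{A set $\cK$ is covered by $2^r$ balls of radius $Cw(\cK)$, and its diameter is at most $C\sqrt r\,w(\cK)$.}
There is a universal $c_1\in(0,1)$ with $\bP(|\Gamma v|<|v|/2)\le e^{-c_1r}$~\cite{Achlioptas}. Suppose that $\cK$ contains $M:=\lceil e^{c_1r/4}\rceil$ points at mutual distances at least $\delta$. There are at most $(M-1)^2\le e^{c_1r/2}$ pairs. With probability at least $1-e^{-c_1/2}$, the images under $\Gamma$ are therefore $\delta/2$ apart.

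The Sudakov--Fernique inequality with offsets~\cite{Vitale} says that $\bE\max_i(v_i^\top g+\lambda_i)$ does not decrease when all distances $|v_i-v_j|$ increase. By~\eqref{eq:dualf}, the same is true of $W$. Compare with the $M$ coordinate vectors scaled by $\delta/\sqrt8$, coupled to $g$ through its largest entry. On the above event, for $Z$ uniform on the $M$ points,
\begin{align*}
W(\Gamma Z)\ge\frac\delta{\sqrt8}\,\bE\max_{i\le M}g_i\ge c\delta\sqrt{\log M}.
\end{align*}
Hence $\delta\le Cw(\cK)$. Since $M\le2^r$, a maximal separated set gives the covering. The same argument with two points bounds the diameter.

\emph{Step 3: convex truncation.}
We iterate (b), in analogy with Maz'ya's truncation of scalar functions. Put $F_0:=F$. Suppose that $F_{j-1}$ is locally Lipschitz and square integrable, $\kappa_r(\partial F_{j-1})\le\kappa_r(\partial F)$ almost everywhere, and $\bP(F_{j-1}\ne0)\le2^{1-j}$. The Jacobian of $F_{j-1}$ vanishes almost everywhere on $\{F_{j-1}=0\}$. So (a) and H\"older's inequality give
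\begin{align*}
\Phi(F_{j-1})\le2^{3(1-j)/4}\varepsilon .
\end{align*}
By (b), there is a closed convex $\cK_j$ with
\begin{align*}
w(\cK_j)\le2^{1+j/4}\varepsilon,\qquad\bP(F_{j-1}\notin\cK_j)\le2^{-j}.
\end{align*}
Let $F_j$ be $F_{j-1}$ minus its nearest point in $\cK_j$. The identity minus a convex projection is $1$-Lipschitz, so the singular values of the Jacobian do not increase. Also, $\bP(F_j\ne0)\le2^{-j}$, and the induction continues.

For $j\ge2$ we have $0\in\cK_j$, because $\bP(F_{j-1}=0)>2^{-j}$. After translating $F$ and $\cK_1$, we also have $0\in\cK_1$. The convex set
\begin{align*}
\cK:=\bigcup_{j\ge1}\ \sum_{i=1}^j2^{-3i/10}\cK_i
\end{align*}
has $w(\cK)\le C\varepsilon$. Let $\nu$ be the Minkowski functional of its closure. If $F_j=0$, then $F\in\cK_1+\dots+\cK_j$, so $\nu(F)\le2^{3j/10}$. Since $\nu^3$ is convex and lower semicontinuous, Jensen's inequality gives
\begin{align}\label{eq:gauge}
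\bE\,\nu(\bE[F\mid V])^3\le\bE\,\nu(F)^3\le\sum_{j\ge1}2^{9j/10+1-j}\le C .
\end{align}

\emph{Step 4: the points.}
By (c), the closure of $\cK$ has a $C\varepsilon$-net $\mathcal N$ with at most $2^r$ points. The set $\cC:=\{0\}\cup\bigcup_{l=0}^r2^l\mathcal N$ has at most $8^r$ points. If $\nu(v)\le2^r$, then $\dist(v,\cC)\le C\varepsilon(1+\nu(v))$. Otherwise $r<\nu(v)$, and the diameter bound gives
\begin{align*}
\dist(v,\cC)\le|v|\le C\varepsilon\sqrt r\,\nu(v)\le C\varepsilon\,\nu(v)^{3/2}.
\end{align*}
In both cases $\dist(v,\cC)^2\le C\varepsilon^2(1+\nu(v)^3)$, and~\eqref{eq:gauge} finishes the proof.
\QED

\subsection{Proofs for Section~\ref{sec:red}}
By~\eqref{eq:merge}, the upper bounds may be proved for the stationary trajectory. In the next two proofs we denote it by $(x_k,y_k)$, and we put $Z_k:=\cO(x_k)$.

\subsubsection{Proof of Theorem~\ref{thm:bits}}\label{app:bits}
Let $N:=\lfloor2^r/r\rfloor$. Since $1+\log_2N\ge r/3$, the bound of Theorem~\ref{thm:quant} is at most $\varepsilon:=CS_r$. We construct labels $i_k\in\{1,\dots,N\}$, starting from $i_0:=1$. Given $i_k$, put
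\begin{align*}
\hat y_k:=\bE[y_k\mid i_k,u_k],\qquad\bar Z_{k+1}:=\bE[Z_{k+1}\mid i_k,u_k].
\end{align*}
The first mean is well defined because $y_k$ differs from a function of $u_k$ by a square-integrable term. Apply Theorem~\ref{thm:quant} with $V=(i_k,u_k)$, and let $i_{k+1}$ be the index of the point nearest to $\bar Z_{k+1}$. Then $\hat y_k$ and $i_{k+1}$ are functions of $(k,i_k,u_k)$.

Let $J_k:=\bE|Z_k-\bE[Z_k\mid i_k]|^2$. Take a conditionally independent copy $\tilde x_k$ of $x_k$ given $i_k$, with $u_k$ independent of $(x_k,\tilde x_k,i_k)$. Then $J_k=\frac12\bE\,d(x_k,\tilde x_k)^2$. The two copies remain independent and identically distributed given $(i_k,u_k)$. Hence~\eqref{eq:lyap} with $\rho=1$ gives
\begin{align*}
J_k=\bE|y_k-\hat y_k|^2+\bE|Z_{k+1}-\bar Z_{k+1}|^2 .
\end{align*}
The selected point is a function of $i_{k+1}$, and $Z_{k+1}-\bar Z_{k+1}$ is orthogonal to all square-integrable functions of $(i_k,u_k)$. Therefore
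\begin{align*}
J_{k+1}\le\bE|Z_{k+1}-\bar Z_{k+1}|^2+\varepsilon^2 .
\end{align*}
Summing these relations and using $J_0=D^2\le rS_r^2$, we obtain
\begin{align*}
\frac1r\sum_{k<r}\bE|y_k-\hat y_k|^2\le S_r^2+\varepsilon^2 .
\end{align*}
After every $r$ steps, reset the label to $1$ and reuse the same maps. By stationarity, all blocks have the same error. The pair $(k\bmod r,\,i_k)$ is the state of a time-invariant model and takes at most $rN\le2^r$ values.
\QED

\subsubsection{Proof of Theorem~\ref{thm:lip}}\label{app:lip}
We adapt the static construction of~\cite{Cohen}. Put $\eta:=(1-\rho)/2$, so that $(1+\eta)\rho\le\hat\rho$. Let $N:=\lfloor2^{c\eta^2r}\rfloor$ with $c$ small. Apply Theorem~\ref{thm:quant} with $V=x$, and partition the states by their nearest point. Draw one state $x^i$ from $\pi$ conditioned on each cell of positive measure. On average, the squared distance from $x\sim\pi$ to the state drawn in its cell is twice the variance within the cells. By~\eqref{eq:scale}, some choice therefore satisfies
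\begin{align*}
\varepsilon:=\bigl\|\min_id(x,x^i)\bigr\|_2\le C\min\{D,S_r/\eta\}.
\end{align*}
The Johnson--Lindenstrauss lemma provides $\xi^i\in\bR^r$ with
\begin{align*}
d(x^i,x^j)\le|\xi^i-\xi^j|\le(1+\eta)\,d(x^i,x^j).
\end{align*}
By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends with the same constant. Extend $\cO(x^i)\mapsto\xi^i$ to a $(1+\eta)$-Lipschitz map $\cE:\cH\to\bR^r$. After a translation in $\bR^r$, we have $\cE(\bE Z_0)=0$. Define
\begin{align*}
\hat h(\xi^i,u):=h(x^i,u),\qquad\hat f(\xi^i,u):=\cE(\cO(f(x^i,u))).
\end{align*}
By~\eqref{eq:lyap}, item 1) holds for all pairs $\xi^i,\xi^j$. In other words, $\xi^i\mapsto(\hat h,\hat f/\hat\rho)(\xi^i,\cdot)$, minus its value at $\xi^1$, is $1$-Lipschitz into $L_2(\gamma)$. Extend it to $\bR^r$ and take a jointly measurable version. This proves item 1).

Start the model at $\xi_0=0$, and put $a_k:=\|\cE(Z_k)-\xi_k\|_2$. If $x^i$ is the selected state nearest to $x_k$, then $\|\xi^i-\xi_k\|_2\le2\varepsilon+a_k$. Comparing both systems with one step from $x^i$ gives
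\begin{align*}
a_{k+1}\le\hat\rho\,(3\varepsilon+a_k),\qquad\|y_k-\hat y_k\|_2\le3\varepsilon+a_k .
\end{align*}
Thus $\limsup_ka_k\le3\varepsilon/\eta$, which proves item 3). Item 2) follows from $\|\xi_k\|_2\le(1+\eta)D+a_k$.
\QED

\subsubsection{Proof of Theorem~\ref{thm:low}}\label{app:low}
\emph{Step 1: a block of rank one.}
Let $M\ge2$ and $\ell:=1+\log M$. Define $\tau$ by $\bP(|g_1|>\tau)=1/(2M)$, so that $1\le\tau\le C\sqrt\ell$. Choose smooth functions $\alpha$ and $\beta$, with derivatives bounded by $C\tau$, as follows. The function $\alpha$ is even, vanishes on $[0,\tau]$, and equals $\pi/2$ beyond $\tau+1/\tau$. The function $\beta$ is odd, satisfies $|\beta|\le1$, vanishes on $[0,\tau+1/\tau]$, and equals $1$ beyond $\tau+2/\tau$. For $v\in\bR^M$, put
\begin{align*}
\chi_j(v):=\beta(v_j)\prod_{l\ne j}\cos\alpha(v_l),\qquad j=1,\dots,M .
\end{align*}
If $\chi_j$ or its gradient is nonzero at $v$, then $|v_j|>\tau+1/\tau$, and all other components vanish near $v$. So $|\chi|\le1$, and $\partial\chi$ has rank at most one. Its norm is at most $C\sqrt\ell$, because $\sum_l\sin^2\alpha_l\prod_{i\ne l}\cos^2\alpha_i\le1$ for any angles $\alpha_l$. The standard Gaussian tail estimates give
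\begin{align*}
\bE|\chi(G)|^2\ge M\,\bP\Bigl(|g_1|\ge\tau+\frac2\tau\Bigr)\Bigl(1-\frac1{2M}\Bigr)^{M-1}\ge c .
\end{align*}
The vector $\chi(G)$ is symmetric, and each of its components is nonzero with probability at most $1/(2M)$. Since $\sum_j(\cosh z_j-1)\le\cosh|z|-1$,
\begin{align}\label{eq:subg}
\bE\,e^{z^\top\chi(G)}\le1+\frac{\cosh|z|-1}{2M}\le e^{C|z|^2/\ell}.
\end{align}
For the last step, bound the middle expression by $e^{|z|}$ if $|z|\ge\ell/2$, and by $1+C|z|^2/\sqrt M$ otherwise.

\emph{Step 2: the system.}
Given $R\ge1$, choose $\theta>0$ with
\begin{align*}
\sum_i\min\{\theta s_i,s_i^2\}=R\theta^2 .
\end{align*}
For each $s_i>0$, take a block $\chi^{(i)}$ with its own inputs and $M_i:=\lceil e^{s_i/\theta}\rceil$. Then $\ell_i\asymp\max\{1,s_i/\theta\}$. Let $\psi$ stack the maps $a_i\chi^{(i)}$, where $a_i:=cs_i/\sqrt{\ell_i}$ and $c$ is so small that the Jacobian of the $i$-th map has norm at most $s_i$. The system
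\begin{align*}
x_{k+1}=\psi(u_k),\qquad y_k=x_k
\end{align*}
has $Q=I$ for every $\rho$, and $P_k=\partial\psi\,\partial\psi^\top$ for $k\ge1$. It therefore belongs to $\cS_\rho(s)$.

Put $A:=(\sum_ia_i^2)^{1/2}$, so that $A\asymp\theta\sqrt R$. Splitting $s$ into its entries above and below $\theta$ gives $\kappa_R(s)\le2\theta\sqrt R\le CA$. For $k\ge1$, we have $|y_k|\le A$ and $cA^2\le\bE|y_k|^2=D^2\le A^2$. Since $a_i^2/\ell_i\le C\theta^2$, \eqref{eq:subg} yields
\begin{align}\label{eq:subg2}
\bE\,e^{z^\top y_k}\le e^{CA^2|z|^2/R}.
\end{align}

\emph{Step 3: arbitrary models.}
The pair $(y_k,\xi_k)$ is independent of $u_k$. Averaging $\hat h(\xi_k,u_k)$ over $u_k$ and projecting onto the ball of radius $A$ thus does not increase the error. We may hence assume that $\hat y_k$ is a function of $\xi_k$ with values in that ball. In case 2), this function is $1$-Lipschitz.

If a random vector $\tilde y$ takes at most $N$ values $z^j$ in the ball, then~\eqref{eq:subg2} gives
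\begin{align*}
\bE|y_k-\tilde y|^2&\ge\bE|y_k|^2-2\,\bE\max_jy_k^\top z^j\\
&\ge\bigl(c-C\sqrt{(\log N)/R}\bigr)A^2 .
\end{align*}
Hence $\|y_k-\tilde y\|_2\ge c_2A$ whenever $R\ge C\log N$, where $c_2\in(0,1)$ is universal. In case 1), take $\tilde y=\hat y_k$ and $N\le L^r$.

In case 2), put $\delta:=c_2/6$. For large $k$, we have $\bP(|\xi_k|>2LA/\delta)\le\delta^2$. The ball of radius $2LA/\delta$ in $\bR^r$ has a $\delta A$-net of $N\le(6L/\delta^2)^r$ points. Rounding $\xi_k$ to this net produces $\tilde y$ with $\|\hat y_k-\tilde y\|_2\le3\delta A=c_2A/2$.

In both cases, $R:=Cr\log L$ gives $e\ge c_2A/2\ge c\kappa_R(s)$. The claim follows from~\eqref{eq:scale}.
\QED

\begin{thebibliography}{99}
\bibitem{Glover} K. Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,'' \emph{Int. J. Control}, vol. 39, 1984.
\bibitem{Scherpen} J. M. A. Scherpen, ``Balancing for nonlinear systems,'' \emph{Systems Control Lett.}, vol. 21, 1993.
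\bibitem{BWS} B. Besselink, N. van de Wouw, J. M. A. Scherpen, and H. Nijmeijer, ``Model reduction for nonlinear systems by incremental balanced truncation,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{KS17} Y. Kawano and J. M. A. Scherpen, ``Model reduction by differential balancing based on nonlinear Hankel operators,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{KS21} Y. Kawano and J. M. A. Scherpen, ``Empirical differential Gramians for nonlinear model reduction,'' \emph{Automatica}, vol. 127, 2021.
\bibitem{KBS} Y. Kawano, B. Besselink, and J. M. A. Scherpen, ``On differential controllability and observability functions,'' arXiv:2504.03250.
\bibitem{Kawano} Y. Kawano, ``Controller reduction for nonlinear systems by generalized differential balancing,'' arXiv:2111.03209.
\bibitem{Redmann} M. Redmann, ``Model reduction for fully nonlinear stochastic systems,'' arXiv:2508.02263.
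\bibitem{Otto} S. E. Otto, A. Padovan, and C. W. Rowley, ``Model reduction for nonlinear systems by balanced truncation of state and gradient covariance,'' arXiv:2207.14387.
\bibitem{Zahm} O. Zahm, P. G. Constantine, C. Prieur, and Y. M. Marzouk, ``Gradient-based dimension reduction of multivariate vector-valued functions,'' \emph{SIAM J. Sci. Comput.}, vol. 42, 2020.
\bibitem{Zou} J. Zou, H. C. Lie, and Y. Marzouk, ``Derivative-informed dimension reduction of stochastic differential equations: A path-space sensitivity approach,'' arXiv:2610.33210.
\bibitem{Bigoni} D. Bigoni, Y. Marzouk, C. Prieur, and O. Zahm, ``Nonlinear dimension reduction for surrogate modeling using gradient information,'' arXiv:2102.10351.
\bibitem{Cohen} A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, ``Optimal stable nonlinear approximation,'' arXiv:2009.09907.
\bibitem{Synth} ``Synthetic geometry of measure-valued maps,'' arXiv:2612.50625.
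\bibitem{vH} R. van Handel, ``On the subgaussian comparison theorem,'' arXiv:2512.18588.
\bibitem{Villani} C. Villani, \emph{Topics in Optimal Transportation}. Amer. Math. Soc., 2003.
\bibitem{Ledoux} M. Ledoux, ``A short proof of the Gaussian isoperimetric inequality,'' in \emph{High Dimensional Probability}. Birkh\"auser, 1998.
\bibitem{Achlioptas} D. Achlioptas, ``Database-friendly random projections: Johnson--Lindenstrauss with binary coins,'' \emph{J. Comput. Syst. Sci.}, vol. 66, 2003.
\bibitem{Vitale} R. A. Vitale, ``Some comparisons for Gaussian processes,'' \emph{Proc. Amer. Math. Soc.}, vol. 128, 2000.
\end{thebibliography}

\end{document}
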